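# Optimal Reconstruction Error under a Gaussian Adjoint Mismatch with Sublinearly Many Operator Calls

Claude

*Autonomous unpublished manuscript*

***Abstract*—Iterative reconstruction is often run with a backprojector $\mathbf K$ that is not the adjoint of the forward operator $\mathbf H$. Existing analyses tell when a given algorithm survives this mismatch. We ask how well any algorithm can reconstruct from $\mathbf H$ and $\mathbf K$. We take for $\mathbf H$ an $M\times N$ Gaussian matrix with $M$ proportional to $N$, for $\mathbf K$ a Gaussian matrix correlated with $\mathbf H^\top$, and we assume Gaussian noise of positive variance. For an arbitrary signal law, we bound, in terms of a denoising problem, the success probability of every adaptive randomized algorithm that calls the two operators at most a small multiple of $N$ times. For signals made of finitely many independent subbands of i.i.d. finite-variance coefficients, and for all but countably many sampling ratios, this gives the exact asymptotic error achievable with $o(N)$ calls. A message passing iteration approaches it in a dimension-free number of steps. In this setting, a correlation $\rho$ between $\mathbf K$ and $\mathbf H^\top$ costs exactly as much as discarding a fraction $1-\rho^2$ of the measurements.**

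***Index Terms*—Adjoint mismatch, oracle complexity, compressed sensing, approximate message passing, proximal gradient algorithm, image reconstruction.**

## I. Introduction

We consider the recovery of a signal $\overline{\mathbf x}\in\mathbb R^N$ from data

$$\mathbf y=\mathbf H\overline{\mathbf x}+\mathbf b,\tag{1}$$

where $\mathbf H\in\mathbb R^{M\times N}$ and $\mathbf b$ is noise. In large scale imaging, $\mathbf H$ is available only as a routine, which is called far fewer than $N$ times. The companion routine frequently applies a matrix $\mathbf K\neq\mathbf H^\top$, as with the unmatched projector/backprojector pairs of tomography [2].

For linear iterations, the effect of this mismatch is studied in [2]–[5]. Savanier, Chouzenoux, Pesquet, Riddell and Trousset [1] treated the proximal gradient algorithm (PGA) with a general convex penalty. They proved its convergence to a fixed point under a cocoercivity condition, and bounded the distance from this point to the intended minimizer. Primal-dual and other splitting schemes have since been analyzed [6], [7].

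These results concern particular algorithms. They leave open how much of the resulting error could be avoided by a better use of the same two routines. The question is one of complexity, since $N$ calls reveal $\mathbf H$ entirely and make $\mathbf K$ unnecessary.

In this paper, we answer it for the Gaussian model of compressed sensing. In the simplest case, the entries of $\mathbf H$ have variance $1/N$ and correlation $\rho$ with those of $\mathbf K^\top$, $M/N\to\delta$, the noise has variance $\sigma^2>0$, and the signal has i.i.d. entries of finite variance. For all but countably many $\delta$, we show that the best squared error per entry achievable with $o(N)$ calls is the largest solution of

$$D=\operatorname{mmse}\Big(\frac{\rho^2\delta}{\sigma^2+D}\Big),\tag{2}$$

where $\operatorname{mmse}(s)$ is the optimal error for denoising one entry at signal-to-noise ratio (SNR) $s$. Any larger error is reached with a bounded number of calls. Any smaller error requires a number of calls proportional to $N$, even with unlimited memory and computation between the calls. Equation (2) is also the equation of the matched problem with $\rho^2M$ measurements.

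The closest earlier lower bounds are of two kinds. Without any adjoint, worst-case linear systems may require of the order of $N$ products [8], and the role of the spectrum is described in [9]. These results involve neither an approximate adjoint nor a signal model. With the exact adjoint, (2) describes Bayes approximate message passing (AMP) [10], [11], whose error can exceed the Bayes error [14]. Celentano, Montanari and Wu [12] and Montanari and Wu [13] proved its optimality, for more general observation channels than (1), among methods that make a *bounded* number of *Lipschitz* iterations. We remove both restrictions for model (1). To our knowledge, our lower bound is therefore new even when $\mathbf K=\mathbf H^\top$.

We use the Gaussian conditioning technique of [11], [15]. The reduction of orthogonalized queries to a Gaussian channel appears in [13], and likelihood ratios are applied to adaptive matrix queries in [16]. Our additions are a martingale bound on the total SNR that any sequence of queries can collect, and a change of measure whose logarithmic cost is $O(n\log(N/n))$ for $n$ calls.

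Section II describes the model. Section III proves the lower bound for an arbitrary signal law. Section IV shows that it is attained for independent coefficients and draws the consequences. Section V concludes.

## II. Background

### A. Notation and definitions

The Euclidean scalar product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $|||\cdot|||$ is the spectral norm. If $\mathbf P$ is an orthogonal projector, then $\mathbf P^\perp=\mathbf{Id}-\mathbf P$. The Gaussian law with mean $\mathbf m$ and covariance $\boldsymbol\Sigma$ is $\mathcal N(\mathbf m,\boldsymbol\Sigma)$.

**Definition II.1** *An algorithm receives $\mathbf y$ and an independent random seed. At each call, it chooses a vector and obtains its exact image under $\mathbf H$ or under $\mathbf K$. It finally returns $\mathbf x^{\rm out}\in\mathbb R^N$. Its choices and its output are arbitrary measurable functions of what it has received.*

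The algorithm may know all the parameters of the model, including the law of $\overline{\mathbf x}$. The definition covers PGA, primal-dual and Krylov methods, plug-and-play schemes and unrolled networks.

### B. Gaussian model of a mismatched pair

**Assumption II.2** *The variables $\overline{\mathbf x}$, $\mathbf b$, $\mathbf H$, $\mathbf G$ are independent. The $M\times N$ matrices $\mathbf H$ and $\mathbf G$ have i.i.d. $\mathcal N(0,1/N)$ entries, and $\mathbf b\sim\mathcal N(0,\sigma^2\mathbf{Id})$ with $\sigma>0$. The backprojector is*

$$\mathbf K=\mathbf R\mathbf H^\top+\mathbf S\mathbf G^\top,\qquad \mathbf S=(\mathbf{Id}-\mathbf R^2)^{1/2},\tag{3}$$

*where $\mathbf R$ is a deterministic symmetric matrix with spectrum in $[0,1]$.*

This assumption holds throughout. The matched case is $\mathbf R=\mathbf{Id}$. Up to a scale factor, $\mathbf K=\mathbf H^\top+\epsilon\mathbf G^\top$ corresponds to $\mathbf R=\rho\,\mathbf{Id}$ with $\rho^2=1/(1+\epsilon^2)$. A general $\mathbf R$ lets the accuracy of the backprojector vary with scale or frequency.

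We will compare reconstruction with denoising. For $s,D\geqslant0$, let

$$\Gamma(s,D)=\sup_\Phi\ \mathbb P\big(\|\Phi(\sqrt s\,\mathbf R\overline{\mathbf x}+\boldsymbol\zeta)-\overline{\mathbf x}\|^2\leqslant ND\big),\tag{4}$$

where $\boldsymbol\zeta\sim\mathcal N(0,\mathbf{Id})$ is independent of $\overline{\mathbf x}$ and $\Phi$ is measurable. Randomizing $\Phi$ does not increase the supremum. Since noise can be added to the observation, $\Gamma$ is nondecreasing in $s$.

## III. Adjoint mismatch

In this section, $\delta=M/N$ and the law of $\overline{\mathbf x}$ is arbitrary.

### A. Mismatched algorithms

Consider an algorithm making fewer than $n\leqslant\min(M,N)$ calls. Conditioning on its seed, we may assume that it is deterministic. By linearity, and after adding dummy calls, we may also assume that it proceeds in $n$ rounds. In round $t$, it chooses $\mathbf u_t$ and receives $\mathbf h_t=\mathbf H\mathbf u_t$, then chooses $\mathbf v_t$ and receives $\mathbf k_t=\mathbf K\mathbf v_t$. Both families $(\mathbf u_t)$ and $(\mathbf v_t)$ are orthonormal. We use the last round to ensure that

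$$\mathbf x^{\rm out}\in\operatorname{span}(\mathbf u_1,\dots,\mathbf u_n).\tag{5}$$

Let $\mathbf P_t$ and $\mathbf V_t$ be the projectors onto the spans of $(\mathbf u_j)_{j\leqslant t}$ and $(\mathbf v_j)_{j\leqslant t}$, which are zero for $t=0$. Set

$$\mathbf p_t=\sqrt N\,\mathbf V_{t-1}^\perp\mathbf H\mathbf u_t,\qquad \mathbf q_t=\sqrt N\,\mathbf P_t^\perp\mathbf H^\top\mathbf v_t,\qquad \mathbf e_t=\sqrt N\,\mathbf G^\top\mathbf v_t .$$

We call $(\overline{\mathbf x},\mathbf y,\mathbf p_1,\mathbf q_1,\mathbf e_1,\dots,\mathbf p_n,\mathbf q_n,\mathbf e_n)$ the *record*. It contains more than the algorithm sees, and it determines the answers recursively:

$$\begin{aligned}\mathbf h_t&=N^{-1/2}\Big(\mathbf p_t+\sum_{i<t}\langle\mathbf q_i,\mathbf u_t\rangle\mathbf v_i\Big),\\ \mathbf k_t&=\sum_{j\leqslant t}\langle\mathbf h_j,\mathbf v_t\rangle\mathbf R\mathbf u_j+N^{-1/2}(\mathbf R\mathbf q_t+\mathbf S\mathbf e_t).\end{aligned}\tag{6}$$

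We introduce the following functions of the record:

$$a_t=\langle\mathbf u_t,\overline{\mathbf x}\rangle,\qquad \nu_t=\sigma^2+\frac{\|\mathbf P_t^\perp\overline{\mathbf x}\|^2}{N},\qquad \mathbf r_t=\mathbf y-\sum_{j\leqslant t}a_j\mathbf h_j,$$

$$\alpha_t=\frac{\langle\mathbf v_t,\mathbf r_t\rangle}{\sqrt N\,\nu_t},\qquad \beta_t=\frac{a_t}{\sqrt N\,\nu_{t-1}},\qquad \gamma_t=\sqrt{\frac{\nu_t}{\nu_{t-1}}},\qquad\gamma_0=\sqrt{\nu_0}.$$

Note that $\nu_{t-1}-\nu_t=a_t^2/N$.

**Proposition III.1** *Conditionally on the entries that precede them in the record,*

$$\begin{aligned}\mathbf y&\sim\mathcal N(0,\gamma_0^2\mathbf{Id}),\\ \mathbf p_t&\sim\mathcal N\big(\beta_t\mathbf V_{t-1}^\perp\mathbf r_{t-1},\ \gamma_t^2\mathbf V_{t-1}^\perp\big),\\ \mathbf q_t&\sim\mathcal N\Big(\alpha_t\mathbf P_t^\perp\overline{\mathbf x},\ \mathbf P_t^\perp-\frac{\mathbf P_t^\perp\overline{\mathbf x}\,\overline{\mathbf x}^\top\mathbf P_t^\perp}{N\nu_t}\Big),\\ \mathbf e_t&\sim\mathcal N(0,\mathbf{Id}).\end{aligned}\tag{7}$$

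*Proof.* The law of $\mathbf y$ is immediate. Every entry after $\overline{\mathbf x}$ is a linear function of the Gaussian triple $(\mathbf H,\mathbf G,\mathbf b)$, with coefficients determined by the earlier entries. By induction, the conditional law of this triple can be computed as if the queries were deterministic.

Before a call, the known entries amount to $(\overline{\mathbf x},\mathbf y,\mathbf{HP},\mathbf H^\top\mathbf V,\mathbf G^\top\mathbf V)$, where $\mathbf P$ and $\mathbf V$ project onto the queries already answered. Put $\mathbf r=\mathbf y-\mathbf{HP}\overline{\mathbf x}$ and $\nu=\sigma^2+\|\mathbf P^\perp\overline{\mathbf x}\|^2/N$. Let $\mathbf v$ run through an orthonormal basis of the range of $\mathbf V^\perp$, and put $\mathbf q(\mathbf v)=\sqrt N\mathbf P^\perp\mathbf H^\top\mathbf v$. Before conditioning, the pairs $(\mathbf q(\mathbf v),\langle\mathbf b,\mathbf v\rangle)$ are i.i.d. with law $\mathcal N(0,\mathbf P^\perp)\otimes\mathcal N(0,\sigma^2)$, and independent of $(\mathbf{HP},\mathbf H^\top\mathbf V,\mathbf{Vb},\mathbf G)$. Each pair is subject to the single constraint

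$$N^{-1/2}\langle\mathbf q(\mathbf v),\overline{\mathbf x}\rangle+\langle\mathbf b,\mathbf v\rangle=\langle\mathbf r,\mathbf v\rangle .$$

The left side has variance $\nu$, and its covariance with $\mathbf q(\mathbf v)$ is $N^{-1/2}\mathbf P^\perp\overline{\mathbf x}$. The vectors $\mathbf q(\mathbf v)$ are thus conditionally independent, with laws

$$\mathcal N\Big(\frac{\langle\mathbf r,\mathbf v\rangle}{\sqrt N\,\nu}\mathbf P^\perp\overline{\mathbf x},\ \mathbf P^\perp-\frac{\mathbf P^\perp\overline{\mathbf x}\,\overline{\mathbf x}^\top\mathbf P^\perp}{N\nu}\Big).$$

For $(\mathbf P,\mathbf V)=(\mathbf P_{t-1},\mathbf V_{t-1})$, their components along $\mathbf u_t$ are the coordinates of $\mathbf p_t$. For $(\mathbf P,\mathbf V)=(\mathbf P_t,\mathbf V_{t-1})$, we have $\mathbf q_t=\mathbf q(\mathbf v_t)$. Finally, $\mathbf G^\top\mathbf V^\perp$ is unconstrained and independent of the rest. ∎

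### B. Accumulated signal-to-noise ratio

By (7), $\mathbf q_t$ resembles an observation of $\overline{\mathbf x}$ at SNR $\alpha_t^2$. The next result bounds the sum of these ratios independently of the number of rounds.

**Proposition III.2** *Let $D\geqslant0$ and $\varepsilon>0$. With probability at least $1-\exp\big(-\frac M2(\varepsilon-\log(1+\varepsilon))\big)$, every $t\leqslant n$ such that $\nu_t\geqslant\sigma^2+D$ satisfies*

$$\sum_{i\leqslant t}\alpha_i^2\leqslant\frac{(1+\varepsilon)\delta}{\sigma^2+D}.\tag{8}$$

*Proof.* Define

$$\boldsymbol\xi_0=\frac{\mathbf y}{\nu_0},\qquad \boldsymbol\xi_t=\boldsymbol\xi_{t-1}+\mathbf V_{t-1}^\perp\Big(\frac{\mathbf r_t}{\nu_t}-\frac{\mathbf r_{t-1}}{\nu_{t-1}}\Big).$$

The vector $\mathbf v_i$ is fixed by $\mathbf V_{j-1}^\perp$ for $j\leqslant i$ and annihilated by it for $j>i$. By telescoping, $\langle\mathbf v_i,\boldsymbol\xi_t\rangle=\sqrt N\alpha_i$ for $i\leqslant t$. Bessel's inequality yields

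$$N\sum_{i\leqslant t}\alpha_i^2\leqslant\|\boldsymbol\xi_t\|^2.\tag{9}$$

Since $\mathbf V_{t-1}^\perp\mathbf r_t=\mathbf V_{t-1}^\perp\mathbf r_{t-1}-a_t\mathbf p_t/\sqrt N$, we have

$$\boldsymbol\xi_t-\boldsymbol\xi_{t-1}=-\frac{a_t}{\sqrt N\,\nu_t}\big(\mathbf p_t-\beta_t\mathbf V_{t-1}^\perp\mathbf r_{t-1}\big).$$

By (7), this increment is conditionally centered Gaussian with covariance $(\nu_t^{-1}-\nu_{t-1}^{-1})\mathbf V_{t-1}^\perp$, and $\nu_t$ is determined before $\mathbf p_t$ is drawn. Moreover, $\boldsymbol\xi_0\sim\mathcal N(0,\nu_0^{-1}\mathbf{Id})$ given $\overline{\mathbf x}$. For every $\mathbf w\in\mathbb R^M$, the process $\exp(\langle\mathbf w,\boldsymbol\xi_t\rangle-\|\mathbf w\|^2/(2\nu_t))$ is therefore a supermartingale with initial mean one.

Following the method of mixtures [17], we average over $\mathbf w\sim\mathcal N(0,\lambda\mathbf{Id})$ with $\lambda=\varepsilon(\sigma^2+D)$. This gives the supermartingale

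$$W_t=(1+\lambda/\nu_t)^{-M/2}\exp\Big(\frac{\lambda\|\boldsymbol\xi_t\|^2}{2(1+\lambda/\nu_t)}\Big).$$

If $\nu_t\geqslant\sigma^2+D$ and (8) fails, then (9) gives $W_t\geqslant(1+\varepsilon)^{-M/2}e^{\varepsilon M/2}$. The maximal inequality for nonnegative supermartingales concludes the proof. ∎

### C. Denoising with side information

The algorithm observes $\mathbf q_t$ through the degraded vector $\mathbf R\mathbf q_t+\mathbf S\mathbf e_t$. Because $\mathbf H$ is exact, it also learns the numbers $\langle\mathbf q_i,\mathbf u_t\rangle$ without error. There are of the order of $n^2$ such numbers. The next result will show that they are worth only $n$ noisy scalars.

**Proposition III.3** *Let $m\leqslant n\leqslant N$, and let $\widehat{\boldsymbol\alpha}\in\mathbb R^m$ be deterministic with $\|\widehat{\boldsymbol\alpha}\|^2\leqslant s$. For $i\leqslant m$, let*

$$\mathbf w_i=\widehat\alpha_i\overline{\mathbf x}+\boldsymbol\zeta_i,\qquad \mathbf o_i=\mathbf R\mathbf w_i+\mathbf S\mathbf e_i,$$

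*where the $\boldsymbol\zeta_i,\mathbf e_i$ are independent standard Gaussian vectors, independent of $\overline{\mathbf x}$. A randomized observer receives all the $\mathbf o_i$. It then chooses $m$ vectors $\mathbf u_j$ adaptively, receives $(\langle\mathbf w_i,\mathbf u_j\rangle)_{i\leqslant m}$ after each choice, and returns $\mathbf x'$. Then, for all $B,D\geqslant 0$,*

$$\mathbb P\big(\|\mathbf x'-\overline{\mathbf x}\|^2\leqslant ND,\ \|\overline{\mathbf x}\|^2\leqslant BN\big)\leqslant\Big(1+\frac Nn\Big)^{n/2}e^{sBn/2}\,\Gamma(s,D).\tag{10}$$

*Proof.* If $m=0$ or $\widehat{\boldsymbol\alpha}=0$, then $\mathbf x'$ is independent of $\overline{\mathbf x}$ and the bound is clear. Otherwise, put $\mathbf o_i'=\mathbf S\mathbf w_i-\mathbf R\mathbf e_i$. The map $(\mathbf w_i,\mathbf e_i)\mapsto(\mathbf o_i,\mathbf o_i')$ is orthogonal. Given $\overline{\mathbf x}$, the vectors $\mathbf o_i$ and $\mathbf o_i'$ are thus independent Gaussians with identity covariance and means $\widehat\alpha_i\mathbf R\overline{\mathbf x}$ and $\widehat\alpha_i\mathbf S\overline{\mathbf x}$.

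Orthonormalize the vectors $\mathbf S\mathbf u_j$ successively into $\mathbf u_j'$, choosing any new orthogonal direction in case of linear dependence. Since $\mathbf w_i=\mathbf R\mathbf o_i+\mathbf S\mathbf o_i'$, the observer loses nothing if its $j$th answer is replaced by $(\langle\mathbf o_i',\mathbf u_j'\rangle)_{i\leqslant m}$. Given $\overline{\mathbf x}$ and the past, this answer has law $\mathcal N(\mu_j\widehat{\boldsymbol\alpha},\mathbf{Id})$, where $\mu_j=\langle\mathbf S\overline{\mathbf x},\mathbf u_j'\rangle$ and $\sum_j\mu_j^2\leqslant\|\overline{\mathbf x}\|^2$.

Let $T=N/n$. Completing the square shows that the density of this law is at most $\sqrt{1+T}\exp(s\mu_j^2/(2T))$ times that of

$$\mathcal N\big(0,\ \mathbf{Id}+T\widehat{\boldsymbol\alpha}\widehat{\boldsymbol\alpha}^\top/\|\widehat{\boldsymbol\alpha}\|^2\big).$$

The probability in (10) is therefore at most $(1+T)^{n/2}e^{sBn/2}$ times its value when the answers are independent draws from this fixed law. In that experiment, $\mathbf x'$ is a randomized function of the $\mathbf o_i$. A sufficient statistic for $\overline{\mathbf x}$ is $\sum_i\widehat\alpha_i\mathbf o_i/\|\widehat{\boldsymbol\alpha}\|$, whose conditional law is $\mathcal N(\|\widehat{\boldsymbol\alpha}\|\mathbf R\overline{\mathbf x},\mathbf{Id})$. The success probability is then at most $\Gamma(s,D)$. ∎

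### D. Lower bound

**Theorem III.4** *Let $\sigma,B,\eta>0$ and $\delta_0\geqslant1$. There exist $c,C>0$, depending only on these numbers, with the following property. Suppose that Assumption II.2 holds with $\delta=M/N\in[1/\delta_0,\delta_0]$. Let $D\geqslant0$ and let $1\leqslant n\leqslant cN$. Then every algorithm making fewer than $n$ calls satisfies*

$$\begin{aligned}\mathbb P\big(\|\mathbf x^{\rm out}-\overline{\mathbf x}\|^2\leqslant ND\big)\leqslant{}&\Big(\frac Nn\Big)^{Cn}\,\Gamma\Big(\frac{\delta}{\sigma^2+D}+\eta,\ D+\eta\Big)^{1/2}\\&+\mathbb P\big(\|\overline{\mathbf x}\|^2>BN\big)+4e^{-cN}.\end{aligned}\tag{11}$$

*Proof.* Put $s=\delta/(\sigma^2+D)+\eta$. Since $\delta/(\sigma^2+D)\leqslant\delta_0/\sigma^2$, we can choose $\varepsilon>0$ and $c\leqslant\min(1/9,1/\delta_0,4\eta)$, independently of $D$ and $\delta$, such that

$$\sqrt{\frac{(1+\varepsilon)\delta}{\sigma^2+D}}+\frac{\sqrt c}2\leqslant\sqrt s.\tag{12}$$

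In particular, $N\geqslant N/n\geqslant9$. The value of $C$ may change from line to line.

*Step 1: typical records.* Let $\mathcal T$ be the event that the conclusion of Proposition III.2 holds for $(D,\varepsilon)$ and that

$$\|\overline{\mathbf x}\|^2\leqslant BN,\quad \|\mathbf y\|^2\leqslant2M\nu_0,\quad |||[\mathbf h_1\cdots\mathbf h_n]|||\leqslant2+\sqrt\delta,\quad \sum_{t\leqslant n}\alpha_t^2\leqslant\frac{2\delta}{\sigma^2}.$$

The second condition fails with probability at most $e^{-M(1-\log2)/2}$, by the chi-square tail bound. So does the fourth, by Proposition III.2 with parameters $(0,1)$. The third follows from $|||\mathbf H|||\leqslant2+\sqrt\delta$, which fails with probability at most $e^{-N/2}$ [18, Theorem II.13]. After decreasing $c$, the second line of (11) bounds $\mathbb P(\mathcal T^c)$.

*Step 2: rounding.* Let $\Theta\in\mathbb Z^{4n+1}$ list the nearest integers to $a_t$, $\sqrt N\alpha_t$, $\sqrt N\beta_t$ for $1\leqslant t\leqslant n$, and to $\sqrt N\log\gamma_t$ for $0\leqslant t\leqslant n$. Conversely, each $\theta\in\mathbb Z^{4n+1}$ encodes deterministic values $\widehat a_t,\widehat\alpha_t,\widehat\beta_t,\widehat\gamma_t$. On $\{\Theta=\theta\}$,

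$$|a_t-\widehat a_t|\leqslant\frac12,\qquad |\alpha_t-\widehat\alpha_t|,\ |\beta_t-\widehat\beta_t|,\ \Big|\log\frac{\gamma_t}{\widehat\gamma_t}\Big|\leqslant\frac1{2\sqrt N}.\tag{13}$$

On $\mathcal T$, the sequence $(\nu_t)$ is nonincreasing in $[\sigma^2,\sigma^2+B]$, so that $\sum_t|\log\gamma_t|\leqslant C$. We also have $\sum_ta_t^2\leqslant BN$ and $\sum_t(\alpha_t^2+\beta_t^2)\leqslant C$. Hence $\|\Theta\|^2\leqslant CN$. Weighting each integer vector by $e^{-n\|\theta\|^2/N}$, we see that the number of values of $\Theta$ on $\mathcal T$ is at most

$$e^{Cn}\Big(\sum_{j\in\mathbb Z}e^{-nj^2/N}\Big)^{4n+1}\leqslant(N/n)^{Cn}.\tag{14}$$

Let $\tau$ be the first $t\geqslant0$ with $\nu_t\leqslant\sigma^2+D$. By (5), the event on the left side of (11) implies $\tau\leqslant n$. It remains to bound the probability of each nonempty event

$$\mathcal A=\mathcal T\cap\{\Theta=\theta,\ \tau=k\},\qquad0\leqslant k\leqslant n.$$

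*Step 3: change of measure.* Define a second law $\mathbb P_\theta$ on records. The law of $\overline{\mathbf x}$ is unchanged, the answers are defined by (6), and the algorithm computes its queries from them as before. The conditional laws (7) are replaced by

$$\begin{aligned}\mathbf y&\sim\mathcal N(0,\widehat\gamma_0^2\mathbf{Id}),&\mathbf p_t&\sim\mathcal N\big(\widehat\beta_t\mathbf V_{t-1}^\perp\widehat{\mathbf r}_{t-1},\ \widehat\gamma_t^2\mathbf V_{t-1}^\perp\big),\\ \mathbf q_t&\sim\mathcal N\big(\widehat\alpha_t\mathbf P_t^\perp\overline{\mathbf x},\ \mathbf P_t^\perp\big),&\mathbf e_t&\sim\mathcal N(0,\mathbf{Id}),\end{aligned}\tag{15}$$

where $\widehat{\mathbf r}_t=\mathbf y-\sum_{j\leqslant t}\widehat a_j\mathbf h_j$.

As $\sigma>0$, corresponding laws in (7) and (15) are nondegenerate on the same subspace. Thus $\mathbb P$ and $\mathbb P_\theta$ are equivalent, and $\Lambda=d\mathbb P/d\mathbb P_\theta$ is the product of the conditional density ratios $\Lambda_j$ of the successive entries. Let $\chi_j\in[1,+\infty]$ be the $\mathbb P$-expectation of $\Lambda_j$ given the preceding entries. Successive conditioning gives

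$$\mathbb E\Big[\prod_j\Lambda_j/\chi_j\Big]\leqslant1.\tag{16}$$

For the ratio of $\mathcal N(\mathbf m,\boldsymbol\Sigma)$ to $\mathcal N(\mathbf m',\mathbf{Id})$, with the spectrum of $\boldsymbol\Sigma$ in $]0,3/2]$, a Gaussian integral yields

$$\log\chi_j\leqslant-\tfrac12\log\det\big(\boldsymbol\Sigma(2\,\mathbf{Id}-\boldsymbol\Sigma)\big)+2\|\mathbf m-\mathbf m'\|^2.\tag{17}$$

We apply this bound on $\mathcal A$, in the relevant subspaces. The entries $\mathbf e_t$ contribute zero.

For $\mathbf q_t$, the eigenvalues of $\boldsymbol\Sigma$ equal $1$, except possibly one, which equals $\sigma^2/\nu_t$. By (13), $\|\mathbf m-\mathbf m'\|^2\leqslant B/4$. So $\log\chi_j\leqslant C$.

For $\mathbf y$ and $\mathbf p_t$, we first divide by $\widehat\gamma_t\geqslant1/C$. Then $\boldsymbol\Sigma=\vartheta\,\mathbf{Id}$ with $|\log\vartheta|\leqslant N^{-1/2}\leqslant1/3$. Hence $\vartheta(2-\vartheta)\geqslant1-2/N$, and the determinant term is at most $CM/N$. The means of $\mathbf y$ agree. For those of $\mathbf p_t$, the definition of $\mathcal T$ and (13) give $\|\mathbf r_{t-1}\|\leqslant C\sqrt N$ and $\|\mathbf r_{t-1}-\widehat{\mathbf r}_{t-1}\|\leqslant C\sqrt n$. Therefore

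$$\|\beta_t\mathbf r_{t-1}-\widehat\beta_t\widehat{\mathbf r}_{t-1}\|^2\leqslant C+Cn\widehat\beta_t^{\,2}.$$

Since $\sum_t\widehat\beta_t^{\,2}\leqslant C$, summing over all entries gives $\sum_j\log\chi_j\leqslant Cn$ on $\mathcal A$. By (16) and the Cauchy–Schwarz inequality,

$$\mathbb P(\mathcal A)^2\leqslant\mathbb E[1_{\mathcal A}\Lambda]\ \mathbb E[1_{\mathcal A}\Lambda^{-1}]\leqslant e^{Cn}\,\mathbb P_\theta(\mathcal A).\tag{18}$$

*Step 4: reduction to denoising.* On $\mathcal A$, we have $\nu_t>\sigma^2+D$ for $t<k$. As $\mathcal A$ is nonempty, (8), (12) and (13) imply $\sum_{1\leqslant t<k}\widehat\alpha_t^2\leqslant s$. Moreover, $\mathbf x'=\sum_{j\leqslant k}\widehat a_j\mathbf u_j$ satisfies, on $\mathcal A$,

$$\|\mathbf x'-\overline{\mathbf x}\|^2\leqslant\|\mathbf P_k^\perp\overline{\mathbf x}\|^2+n/4\leqslant N(D+\eta).$$

This vector depends only on $\mathbf y$ and on the answers of the rounds $t<k$.

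Under $\mathbb P_\theta$, these can be generated by an observer as in Proposition III.3, with $m=\max(k-1,0)$. Indeed, realize $\mathbf q_t$ as $\mathbf P_t^\perp\mathbf w_t$. The observer draws $\mathbf y$ and $\mathbf p_t$ itself, because their laws in (15) involve only $\theta$ and quantities it has already computed. The remaining terms of (6) are

$$\langle\mathbf q_i,\mathbf u_t\rangle=\langle\mathbf w_i,\mathbf u_t\rangle\quad(i<t),\qquad \mathbf R\mathbf q_t+\mathbf S\mathbf e_t=\mathbf o_t-\sum_{j\leqslant t}\langle\mathbf w_t,\mathbf u_j\rangle\mathbf R\mathbf u_j,$$

and both are available to it once it has submitted $\mathbf u_t$. Proposition III.3 gives $\mathbb P_\theta(\mathcal A)\leqslant(N/n)^{Cn}\,\Gamma(s,D+\eta)$. We insert this bound in (18), and sum over $k$ and over the values of $\theta$ counted in (14). This proves (11). ∎

**Remark III.5** If $n=o(N)$, then $(N/n)^{Cn}=e^{o(N)}$. Suppose that $\|\overline{\mathbf x}\|^2\leqslant BN$ with probability tending to one. An error level $D$ is then out of reach of such algorithms as soon as the denoising probability in (11) is exponentially small. No independence between the entries of $\overline{\mathbf x}$ is required.

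## IV. Application to compressed sensing

### A. Problem statement

We now let $N\to\infty$ with $M/N\to\delta\in\,]0,+\infty[$ and $\sigma>0$ fixed. The coordinates are split into a fixed number of known subbands, indexed by $\ell$, with limiting proportions $\pi_\ell>0$. The entries of $\overline{\mathbf x}$ are independent. Those of subband $\ell$ are distributed as a variable $X_\ell$ with finite positive variance. The matrix $\mathbf R$ is diagonal, with value $\rho_\ell\in[0,1]$ on subband $\ell$. By rotation invariance, the coordinates may be taken in any orthonormal basis, for instance a wavelet basis as in [1].

With $Z\sim\mathcal N(0,1)$ independent of $X_\ell$, define

$$\operatorname{mmse}_\ell(s)=\mathbb E\operatorname{Var}(X_\ell\mid\sqrt sX_\ell+Z),\qquad \Psi(D)=\sum_\ell\pi_\ell\operatorname{mmse}_\ell\Big(\frac{\rho_\ell^2\delta}{\sigma^2+D}\Big).$$

Each $\operatorname{mmse}_\ell$ is positive, continuous and strictly decreasing on $]0,+\infty[$ [19]. So $\Psi$ is positive, continuous, nondecreasing and bounded on $[0,+\infty[$. We set

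$$D^-=\sup\{D\geqslant0\mid\Psi(D)>D\},\qquad D^+=\max\{D\geqslant0\mid\Psi(D)\geqslant D\}.\tag{19}$$

Then $0<D^-\leqslant D^+$, and $D^+$ is the largest fixed point of $\Psi$.

### B. Implementation

We adapt AMP [10] to the pair $(\mathbf H,\mathbf K)$. Starting from $\mathbf x_0=0$ and $\mathbf z_{-1}=0$, let

$$\mathbf z_t=\mathbf y-\mathbf H\mathbf x_t+\omega_t\mathbf z_{t-1},\qquad \mathbf x_{t+1}=f_t\Big(\mathbf R\mathbf x_t+\frac NM\mathbf K\mathbf z_t\Big).\tag{20}$$

Here $f_t$ acts entrywise, on subband $\ell$ through a $C^1$ function $f_{t,\ell}$ with bounded derivative. The coefficients are given by $\omega_0=0$, $D_0=\sum_\ell\pi_\ell\mathbb EX_\ell^2$, and

$$\begin{aligned}Y_{t,\ell}&=\rho_\ell X_\ell+\sqrt{(\sigma^2+D_t)/\delta}\;Z,\\ D_{t+1}&=\sum_\ell\pi_\ell\,\mathbb E\big(f_{t,\ell}(Y_{t,\ell})-X_\ell\big)^2,\qquad \omega_{t+1}=\frac1\delta\sum_\ell\pi_\ell\rho_\ell\,\mathbb Ef_{t,\ell}'(Y_{t,\ell}).\end{aligned}\tag{21}$$

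Each iteration calls $\mathbf H$ and $\mathbf K$ once. When $\mathbf R=\rho\,\mathbf{Id}$ with $\rho>0$, (20) has the form of the mismatched PGA of [1], with a denoiser in place of the proximity operator and one memory term in the residual.

**Proposition IV.1** *For every fixed $t$, $\|\mathbf x_t-\overline{\mathbf x}\|^2/N\to D_t$ in probability.*

*Proof.* We use the following case of the state evolution theorem of Berthier, Montanari and Nguyen [20, Theorem 1 and Corollary 2]. Let $\mathbf A$ have $M$ rows, proportionally many columns, and i.i.d. $\mathcal N(0,1/M)$ entries. Let $\varphi_t,\psi_t$ be deterministic maps, Lipschitz uniformly in the dimension, with $\varphi_0$ constant and $\psi_{-1}=0$. Consider

$$\mathbf c_t=\mathbf A\varphi_t(\mathbf d_t)-\lambda_t\psi_{t-1}(\mathbf c_{t-1}),\qquad \mathbf d_{t+1}=\mathbf A^\top\psi_t(\mathbf c_t)-\mu_t\varphi_t(\mathbf d_t).$$

Assume that $M^{-1}\mathbb E\langle\varphi_i(\mathbf Z),\varphi_j(\mathbf Z')\rangle$ and its analogue for $\psi$ have finite limits whenever the coordinate pairs of $(\mathbf Z,\mathbf Z')$ are i.i.d. centered Gaussian. Define recursively white Gaussian vectors $\mathbf c_t^*$ and $\mathbf d_{t+1}^*$ with entry variances $\lim M^{-1}\mathbb E\|\varphi_t(\mathbf d_t^*)\|^2$ and $\lim M^{-1}\mathbb E\|\psi_t(\mathbf c_t^*)\|^2$, assumed positive. Suppose that

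$$\lambda_t=M^{-1}\mathbb E\operatorname{div}\varphi_t(\mathbf d_t^*)+o(1),\qquad\mu_t=M^{-1}\mathbb E\operatorname{div}\psi_t(\mathbf c_t^*)+o(1).$$

Then $M^{-1}\|\varphi_t(\mathbf d_t)\|^2$ converges in probability to the entry variance of $\mathbf c_t^*$.

We condition on $(\overline{\mathbf x},\mathbf b)$. With $\delta_N=M/N$ and $\mathbf J=[\mathbf R\ \ \mathbf S]$, we take $\mathbf A=\delta_N^{-1/2}[\mathbf H\ \ \mathbf G]$ and

$$\psi_t(\mathbf c)=\mathbf c+\mathbf b,\qquad \varphi_t(\mathbf d)=\sqrt{\delta_N}\begin{pmatrix}\overline{\mathbf x}-f_{t-1}(\mathbf R\overline{\mathbf x}+\delta_N^{-1/2}\mathbf{Jd})\\0\end{pmatrix},$$

where $f_{-1}=0$. Since $\mathbf{JJ}^\top=\mathbf{Id}$, $\mathbf J$ maps white noise to white noise of the same variance. Draw the entries of $\overline{\mathbf x}$ and $\mathbf b$ from fixed infinite sequences. The required limits then exist almost surely, by the strong law for a countable dense set of covariances and by equicontinuity for the others.

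The variances of $\mathbf c_t^*$ and $\mathbf d_{t+1}^*$ are $D_t>0$ and $\sigma^2+D_t$, and we may take $\lambda_t=-\omega_t$ and $\mu_t=1$. As $\mathbf K=\sqrt{\delta_N}\,\mathbf{JA}^\top$, induction gives

$$\psi_t(\mathbf c_t)=\mathbf z_t,\qquad \mathbf R\overline{\mathbf x}+\delta_N^{-1/2}\mathbf J\mathbf d_{t+1}=\mathbf R\mathbf x_t+\delta_N^{-1}\mathbf K\mathbf z_t .$$

Hence $M^{-1}\|\varphi_t(\mathbf d_t)\|^2=\|\mathbf x_t-\overline{\mathbf x}\|^2/N$, and the result follows. ∎

### C. Results

**Theorem IV.2** *Under Assumption II.2 and in the setting of Section IV-A, the following hold.*

(i) *For every $D\in[0,D^-[$, there exists $c_D>0$ such that $\mathbb P(\|\mathbf x^{\rm out}-\overline{\mathbf x}\|^2\leqslant ND)\to0$, uniformly over all algorithms making at most $c_DN$ calls.*

(ii) *For every $D>D^+$, there exist $t$ and functions $f_{j,\ell}$, independent of $N$, such that Algorithm (20) satisfies $\mathbb P(\|\mathbf x_t-\overline{\mathbf x}\|^2\leqslant ND)\to1$.*

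(iii) *The other parameters being fixed, $D^-=D^+$ for all but countably many $\delta$.*

*Proof.* (i) Put $m(s)=\sum_\ell\pi_\ell\operatorname{mmse}_\ell(\rho_\ell^2s)$. We first show that

$$D'<m(s)\quad\Longrightarrow\quad\limsup_{N\to\infty}N^{-1}\log\Gamma(s,D')<0.\tag{22}$$

For $\lambda>0$, let $\phi_\lambda(x)=(1-e^{-\lambda x^2})/\lambda$ and

$$m_{\ell,\lambda}=\mathbb E\inf_{x\in\mathbb R}\mathbb E\big[\phi_\lambda(X_\ell-x)\mid\sqrt s\rho_\ell X_\ell+Z\big].$$

Given the observation in (4), the entries of $\overline{\mathbf x}$ are independent and the estimate is fixed. Markov's inequality for the exponential of $-\lambda$ times the squared error thus gives

$$\Gamma(s,D')\leqslant e^{\lambda ND'}\prod_\ell(1-\lambda m_{\ell,\lambda})^{N_\ell}\leqslant\exp\Big(\lambda\Big(ND'-\sum_\ell N_\ell m_{\ell,\lambda}\Big)\Big),$$

where $N_\ell$ is the size of subband $\ell$. The conditional expectation defining $m_{\ell,\lambda}$ extends continuously to $x\in[-\infty,+\infty]$, with value $1/\lambda$ at both ends. As $\lambda\downarrow0$, it increases to the conditional expectation of $(X_\ell-x)^2$. By compactness, its minimum increases to the conditional variance. Monotone convergence gives $m_{\ell,\lambda}\to\operatorname{mmse}_\ell(\rho_\ell^2s)$, and a small $\lambda$ proves (22).

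Now choose $D_*>D$ with $\Psi(D_*)>D_*$. By continuity, there exists $\eta>0$ such that

$$D_*+\eta<m\Big(\frac\delta{\sigma^2+D_*}+2\eta\Big).$$

Apply Theorem III.4 at level $D_*$ with $B=D_0+1$. By (22), the factor $\Gamma^{1/2}$ in (11) is at most $e^{-c'N}$ for some $c'>0$ and all large $N$. For $n=\lfloor c_DN\rfloor+1$ with $c_D$ small enough, we eventually have $n\leqslant cN$ and $(N/n)^{Cn}\leqslant e^{c'N/2}$. The second line of (11) tends to zero by the law of large numbers.

(ii) Since $D_0\geqslant\sup\Psi$, the iterates of $\Psi$ started at $D_0$ decrease to $D^+$. Fix $t$ such that the $t$th iterate is below $D$. If $f_{j,\ell}$ were the conditional mean of $X_\ell$ given $Y_{j,\ell}$, then (21) would read $D_{j+1}=\Psi(D_j)$. Compactly supported $C^1$ functions are dense in the $L^2$ space of the law of $Y_{j,\ell}$. We can therefore make $D_{j+1}-\Psi(D_j)$ arbitrarily small, successively for $j<t$. Continuity of $\Psi$ yields $D_t<D$, and Proposition IV.1 applies.

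(iii) If all the $\rho_\ell$ vanish, then $\Psi$ is constant and $D^-=D^+$. Otherwise, $\Psi(D)$ is strictly decreasing in $\delta$, so that $\delta_1<\delta_2$ implies $D^-(\delta_1)\geqslant D^+(\delta_2)$. The open intervals $]D^-(\delta),D^+(\delta)[$ are pairwise disjoint, and only countably many can be nonempty. ∎

We now specialize to a single subband.

**Corollary IV.3** *Suppose in addition that the entries of $\overline{\mathbf x}$ are i.i.d. and that $\mathbf R=\rho\,\mathbf{Id}$ with $\rho\in\,]0,1]$.*

(i) *The thresholds $D^-$ and $D^+$ equal those of the matched problem with sampling ratio $\rho^2\delta$.*

(ii) *Let $\delta_{\rm c}=\sup_{s>0}s\operatorname{mmse}(s)$. If $\rho^2\delta>\delta_{\rm c}$, then $D^+\leqslant\sigma^2\delta_{\rm c}/(\rho^2\delta-\delta_{\rm c})$. If $\rho^2\delta<\delta_{\rm c}$, then $\inf_{\sigma>0}D^->0$.*

(iii) *If the entries are $\mathcal N(0,1)$, then $D^-=D^+=d(\rho^2\delta)$, where*

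$$d(a)=\tfrac12\Big(1-a-\sigma^2+\sqrt{(1-a-\sigma^2)^2+4\sigma^2}\Big).$$

*In this case, let $\widehat{\mathbf x}$ minimize $\frac12\|\mathbf y-\mathbf{Hx}\|^2+\frac{\sigma^2}2\|\mathbf x\|^2$. If $\rho<1$, every sequence of algorithms making $o(N)$ calls satisfies*

$$\liminf_{N\to\infty}\frac1N\mathbb E\|\mathbf x^{\rm out}-\widehat{\mathbf x}\|^2\geqslant d(\rho^2\delta)-d(\delta)>0.\tag{23}$$

*Proof.* (i) The function $\Psi$ depends on $(\rho,\delta)$ only through $\rho^2\delta$.

(ii) We have $D^+=\Psi(D^+)\leqslant\delta_{\rm c}(\sigma^2+D^+)/(\rho^2\delta)$, which gives the first claim. For the second, choose $s$ with $s\operatorname{mmse}(s)>\rho^2\delta$ and put $D=\rho^2\delta/s$. For every $\sigma>0$, $\Psi(D)\geqslant\operatorname{mmse}(s)>D$.

(iii) Here $\operatorname{mmse}(s)=1/(1+s)$. So $\Psi(D)-D$ has the sign of $\sigma^2+(1-\rho^2\delta-\sigma^2)D-D^2$, whose only positive root is $d(\rho^2\delta)$. Next, $\widehat{\mathbf x}=\mathbb E[\overline{\mathbf x}\mid\mathbf y,\mathbf H,\mathbf G]$, so that

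$$\mathbb E\|\mathbf x^{\rm out}-\overline{\mathbf x}\|^2=\mathbb E\|\mathbf x^{\rm out}-\widehat{\mathbf x}\|^2+\mathbb E\|\widehat{\mathbf x}-\overline{\mathbf x}\|^2.$$

The last term is $\sigma^2\,\mathbb E\operatorname{tr}(\mathbf H^\top\mathbf H+\sigma^2\mathbf{Id})^{-1}=N(d(\delta)+o(1))$, by the Marchenko–Pastur law [21]. Theorem IV.2(i) and the strict decrease of $d$ give (23). ∎

Item (i) converts a mismatch into an amount of data. For $\mathbf K=\mathbf H^\top+\epsilon\mathbf G^\top$, the lost fraction of the measurements is $\epsilon^2/(1+\epsilon^2)$, so a relative mismatch of 10% costs about 1% of them. In fixed dimension, the same factor $\rho^2$ is the classical efficiency of instrumental variable regression. Here it applies to the best nonlinear reconstruction within the call budget.

Item (ii) locates the transition for noise-stable recovery, in particular for sparse signals. The constant $\delta_{\rm c}$ is the known threshold of matched Bayes AMP [14]. For Gaussian entries, $\delta_{\rm c}=1$. Hence, when $\rho^2\delta<1<\delta$, the system (1) is overdetermined and well conditioned, yet it cannot be solved stably with $o(N)$ calls.

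Item (iii) concerns the criterion of [1] with a purely quadratic penalty. It shows that a discrepancy with the intended minimizer, which [1] bounds for PGA, is incurred by every algorithm making $o(N)$ calls. The linear order of the budget in Theorem IV.2(i) cannot be improved, since $N$ calls suffice to compute $\widehat{\mathbf x}$ exactly.

## V. Conclusion

For Gaussian operator pairs and positive noise variance, we have bounded the performance of all algorithms with a small linear call budget by that of a denoiser. For independent subbands, and outside a countable set of sampling ratios, this determines the optimal error with $o(N)$ calls. A one-term correction of the PGA residual, combined with suitable denoisers, is enough to approach it. In this model, a uniform mismatch acts exactly as a loss of measurements. The proofs rely on rotation invariance and do not cover deterministic tomographic projectors, noiseless data or Poisson noise. It remains open which of these settings admit a similar exchange rate between backprojector accuracy and data.
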